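\documentclass{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{bm}
\usepackage{geometry}
\usepackage[english]{babel}
\usepackage[sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks[4]

\title{Gumbel Law for the Maximum Interpoint Distance of High Dimensional Sub-Weibull Linear Models in the Optimal Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest Euclidean distance $M_n$ among $n$ independent copies of $\bm X=\bm\mu+\mathbf T\bm\epsilon\in\mathbb R^p$, where $\mathbf T$ is an arbitrary matrix and $\bm\epsilon$ has independent standardized components that are uniformly sub-Weibull of order $\alpha\in(0,2]$. Let $s_n$ be the stable rank of the covariance matrix. We prove that $M_n^2$, centered at a quantile of a single squared distance and explicitly scaled, is asymptotically Gumbel whenever $\log n=o(s_n^{\alpha/(4-\alpha)})$. For every $\alpha$, the statement is false with $O$ in place of $o$. For sub-gaussian $\bm\epsilon$, unit variances and a covariance matrix of bounded norm, the range is $\log n=o(p)$. Closed forms of the centering are given in smaller ranges. The proofs rest on a ratio limit theorem for the tails of quadratic forms, obtained by Stein's method, and on Poisson approximation.
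\end{abstract}

\section{Introduction}

Let $\bm X_1,\dots,\bm X_n$ be independent observations from a population on $\mathbb R^p$ with mean $\bm\mu$ and covariance matrix $\mathbf R$, and let $|\cdot|$ denote Euclidean length. The subject of this paper is the limit law of the diameter of the sample,
\begin{equation}
M_n=\max_{1\le i<j\le n}|\bm X_i-\bm X_j|,
\end{equation}
when the dimension is large and the components are dependent. We ask how large $n$ may be before a Gumbel limit can no longer be guaranteed.

For fixed $p$, the limit depends on the shape of the population. \citet{MR} found a Gumbel limit for the standard normal distribution with $p\ge2$. Their theorem was carried over to Kotz distributions by \citet{HKl} and to a wide class of spherically symmetric distributions by \citet{JJ}. Other limits occur for elliptical distributions, see \citet{DFS}.

For growing $p$, most results assume i.i.d.\ standardized components, with fourth moment $\kappa_4$. \citet{TLX} obtained a Gumbel limit when $n$ and $p$ are proportional. For components with $\E e^{c|x_{11}|^\alpha}<\infty$, $\alpha\le4/3$, and $\kappa_4<5$, \citet{HK} reached $\log n=o(p^{\alpha/(4-\alpha)})$, which is at best $\log n=o(p^{1/2})$. They also treated finite moments with polynomial growth of $n$, and indicated an extension to locally dependent components. The exponent $\alpha/(4-\alpha)$ had appeared in the work of \citet{SZ} on the coherence of random matrices. Recently \citet{HJPQ} removed the restriction on $\kappa_4$. Their range is $\log n=o(p^{1/5})$ for sub-gaussian components and $\log n=o(p^{1/3}(\log p)^{-2/3})$ for bounded ones.

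For dependent components, \citet{YF} considered $\bm X=\bm\mu+\mathbf R^{1/2}\bm\epsilon$, where $\bm\epsilon$ has i.i.d.\ sub-gaussian components with $\kappa_4<5$ and $\mathbf R$ is a Toeplitz correlation matrix. They assumed $\rho$-mixing at a stretched exponential rate and a growth condition that is at best $\log n=o(p^{1/21})$. With $\sigma_n^2=\Var(|\bm X_1-\bm X_2|^2)$, their result reads
\begin{equation}\label{classical}
4\sqrt{\log n}\left(\frac{M_n^2-2\tr\mathbf R}{\sigma_n}-\mu_n\right)\xrightarrow{d}\xi,\qquad
\mu_n=2\sqrt{\log n}-\frac{\log\log n}{4\sqrt{\log n}},
\end{equation}
where $\PP(\xi\le x)=\exp\{-e^{-x/2}/(4\sqrt{2\pi})\}$.

Here we work with the general linear model
\begin{equation}\label{model}
\bm X_i=\bm\mu+\mathbf T\bm\epsilon_i,\qquad \mathbf R=\mathbf T\mathbf T^T,
\end{equation}
where $\mathbf T$ is any nonzero $p\times p'$ matrix and the $\bm\epsilon_i$ are i.i.d.\ vectors with independent sub-Weibull components. We use no Toeplitz structure, no mixing and no threshold such as $\kappa_4<5$. In the sub-gaussian case we prove a Gumbel law as soon as $\log n$ is of smaller order than the stable rank of $\mathbf R$. For the populations of \citet{YF} this means $\log n=o(p)$, and the law can fail when $\log n$ is proportional to $p$. To our knowledge this range is new even for general i.i.d.\ sub-gaussian components.

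In such a range, the normal distribution no longer gives the correct tail of a squared distance, so we do not compare $M_n$ with a Gaussian maximum. We show instead that the tail differs from the normal tail by a factor which may be very large or very small, but which is asymptotically constant on the scale of the fluctuations of $M_n^2$. Such a factor affects only the centering. The use of Stein identities for moderate deviations follows \citet{CFS} and, for skewness corrections, \citet{FLS}. The idea of truncating before applying the Chen--Stein method, in order to pass $\kappa_4=5$, is due to \citet{HJPQ}.

\section{Main results}

All limits are taken as $n\to\infty$. In (\ref{model}), the quantities $p$, $p'$, $\bm\mu$, $\mathbf T$ and the law of $\bm\epsilon_1$ may depend on $n$.

\begin{definition}(stable rank)
Let $\|\cdot\|$ and $\|\cdot\|_F$ be the spectral and Frobenius norms. The stable rank of $\mathbf R$ is
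\[
s_n=\|\mathbf R\|_F^2/\|\mathbf R\|^2=\tr(\mathbf R^2)/\|\mathbf R\|^2 .
\]
\end{definition}

We impose two conditions.
\begin{itemize}
\item[(C1)] The components $\epsilon_{11},\dots,\epsilon_{1p'}$ of $\bm\epsilon_1$ are independent, with mean $0$ and variance $1$. There are constants $\alpha\in(0,2]$ and $K>0$, not depending on $n$, such that $\E\exp(|\epsilon_{1k}/K|^\alpha)\le2$ for all $k$.
\item[(C2)] With the same $\alpha$, $\log n=o\big(s_n^{\alpha/(4-\alpha)}\big)$.
\end{itemize}
The components may be discrete, skewed and differently distributed. The sub-gaussian case is $\alpha=2$, and (C2) then reads $\log n=o(s_n)$.

\begin{remark}\label{toep}
If $\mathbf R$ has unit diagonal, then $s_n\ge p/\|\mathbf R\|^2$. If moreover $\mathbf R=(r_{|i-j|})_{p\times p}$, then $\|\mathbf R\|\le1+2\sum_{k=1}^{p-1}|r_k|$. For $\alpha=2$ this gives two examples.

If $\sum_k|r_k|$ is bounded, as for a fixed $AR(1)$ or $m$-dependent model, then (C2) is equivalent to $\log n=o(p)$.

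If $|r_k|\le Ck^{-\gamma}$ with $1/2<\gamma<1$, which allows long memory, then (C2) holds when $\log n=o(p^{2\gamma-1})$.
\end{remark}

Write $D_{ij}=|\bm X_i-\bm X_j|^2$ and $\mathbf A=\mathbf T^T\mathbf T=(A_{kl})$. Then $\E D_{12}=2\tr\mathbf R$. Define
\[
\sigma_n^2=\Var(D_{12})=8\tr(\mathbf R^2)+2\sum_k\big(\E\epsilon_{1k}^4-3\big)A_{kk}^2
\]
and
\[
t_n=\inf\left\{t:\binom n2\PP(D_{12}>t)\le1\right\}.
\]

\begin{theorem}\label{th1}
In model (\ref{model}), under Conditions (C1)--(C2),
\[
\PP\left(\frac{2\sqrt{\log n}}{\sigma_n}\big(M_n^2-t_n\big)\le x\right)\to\exp(-e^{-x}),\qquad x\in\mathbb R.
\]
Moreover, the point process of the values $2\sqrt{\log n}\,(D_{ij}-t_n)/\sigma_n$, $i<j$, converges in distribution on $(-\infty,\infty]$ to the Poisson process with intensity $e^{-x}dx$. For fixed $k$, the $k$ largest distances belong to disjoint pairs with probability tending to one.
\end{theorem}

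In smaller ranges the centering has a closed form. Let $\beta_n=\E(D_{12}-\E D_{12})^3/\sigma_n^3$.

\begin{theorem}\label{th2}
In model (\ref{model}), assume Conditions (C1)--(C2).
\begin{itemize}
\item[(i)] If $\log n=o(s_n^{1/3})$, then (\ref{classical}) holds. For $\alpha\le1$ this assumption follows from (C2).
\item[(ii)] If $\alpha=2$ and $\log n=o(s_n^{1/2})$, then
\[
4\sqrt{\log n}\left(\frac{M_n^2-2\tr\mathbf R}{\sigma_n}-\mu_n-\frac23\beta_n\log n\right)\xrightarrow{d}\xi .
\]
In this case (\ref{classical}) holds if and only if $\beta_n(\log n)^{3/2}\to0$.
\end{itemize}
\end{theorem}

The mixing condition of \citet{YF} makes $\sum_k|r_k|$ bounded. By Remark \ref{toep}, part (i) therefore contains both of their theorems. For i.i.d.\ components, a skewness correction appears in \citet{HK}. For $N(\bm\mu,\mathbf I_p)$ we have $\beta_n=\sqrt{8/p}$, so (\ref{classical}) fails when $\log n\asymp p^{1/3}$. Thus the centering has to change at the cube root, while the Gumbel law itself persists throughout (C2). The next theorem shows that in general it goes no further.

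\begin{theorem}\label{th3}
Let $\alpha\in(0,2]$, $c>0$ and $\mathbf T=\mathbf I_p$, so that $s_n=p$. There exist a fixed symmetric distribution for the components, satisfying (C1), and a sequence of pairs $(n,p)$ tending to infinity with $\log n\sim c\,p^{\alpha/(4-\alpha)}$, along which no affine normalization of $M_n^2$ converges to a Gumbel distribution.
\end{theorem}

So (C2) is optimal over the class described by (C1). We do not claim that it is necessary for each individual population.

Theorem \ref{th1} calibrates the following two tests. Both problems were also discussed by \citet{YF}.

1. {\it Testing a covariance matrix.} For normal data under $H_0:\mathbf R=\mathbf I_p$, we have $\sigma_n^2=8p$, and $t_n/2$ is the upper $\binom n2^{-1}$ quantile of $\chi^2_p$. The rejection region
\[
M_n^2>t_n-\sqrt{2p/\log n}\,\log\big(-\log(1-\alpha_0)\big)
\]
has asymptotic level $\alpha_0$ whenever $\log n=o(p)$.

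2. {\it Detecting outliers.} Delete a pair of points at distance $M_n$, and let $M_n'$ be the diameter of the remaining sample. Repeat this once to get $M_n''$. Under (C1)--(C2) these are the three largest distances, with probability tending to one. The first two spacings of the limiting process are independent exponential variables with rates $1$ and $2$. Hence
\[
\PP\big(M_n^2-M_n'^2>x\,(M_n'^2-M_n''^2)\big)\to\frac{2}{2+x},\qquad x>0.
\]
An unusually large first gap can therefore be tested without knowing $\mathbf T$ or the law of $\bm\epsilon_1$.

\section{Proof of main results}

Throughout this section,
\[
q=\log n,\qquad \theta=\sqrt{q/s_n},\qquad h=q^{2/\alpha-1}.
\]
Condition (C2) says exactly that $\theta h\to0$, and it is assumed everywhere except in the proof of Theorem \ref{th3}. We take $n$ large, so that $q\ge2$ and $\theta\le\theta h\le1$. The letters $C,c$ denote positive constants that do not depend on $n$. We write $\|\cdot\|_u$ for the $L^u$ norm of a random variable and $|\cdot|_4$ for the $\ell^4$ norm of a vector. The symbol $\bm\zeta$ stands for a random vector satisfying (C1), possibly with another constant $K$.

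We need five lemmas. The first three are known results or direct consequences of them.

\begin{lemma}[\citet{AGG}, Theorem 1]\label{agg}
Let $\{I_e\}$ be finitely many indicators. For each $e$, let $N_e\ni e$ be a set of indices such that $I_e$ is independent of $\{I_{e'}:e'\notin N_e\}$. Then the total variation distance between the law of $\sum_eI_e$ and the Poisson law with the same mean is at most
\[
\sum_e\sum_{e'\in N_e}\E I_e\,\E I_{e'}+\sum_e\sum_{e'\in N_e\setminus\{e\}}\E(I_eI_{e'}).
\]
\end{lemma}

\begin{lemma}[\citet{GSS}; \citet{Sam}]\label{hw}
Let $\mathbf B$ be symmetric and $Q=\bm\zeta^T\mathbf B\bm\zeta-\tr\mathbf B$. For $t>0$ and $u\ge2$,
\[
\PP(|Q|>t)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|\mathbf B\|_F^2},\Big(\frac t{\|\mathbf B\|}\Big)^{\alpha/2}\Big\}\Big),\qquad
\|Q\|_u\le C\big(\sqrt u\,\|\mathbf B\|_F+u^{2/\alpha}\|\mathbf B\|\big).
\]
In particular, taking $\mathbf B=\bm x\bm x^T$ gives $\|\bm x^T\bm\zeta\|_u\le Cu^{1/\alpha}|\bm x|$.
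\end{lemma}

\begin{lemma}\label{ls}
Let $\bm\omega$ have i.i.d.\ symmetric components with $\PP(|\omega_k|>t)=e^{-t^\alpha}$. For every matrix $\mathbf B$, every norm $N$ with $N(\bm x)\le|\bm x|$, and every $u\ge2$,
\[
\|N(\mathbf B\bm\zeta)\|_u\le C\big(\E N(\mathbf B\bm\omega)+u^{1/\alpha}\|\mathbf B\|\big),
\]
where $C$ depends only on $\alpha$ and $K$.
\end{lemma}

Indeed, $\PP(|\zeta_k|>t)\le2\PP(K|\omega_k|>t)$. Symmetrization and the contraction principle \citep[Lemma 4.6]{LT} therefore give $\|N(\mathbf B\bm\zeta)\|_u\le4K\|N(\mathbf B\bm\omega)\|_u$. Theorem 1.1 of \citet{LS} applies to independent centered variables with $\|\omega_k\|_{2u}\le C\|\omega_k\|_u$ for all $u\ge2$, which is the case here. It states that, for any set $\mathcal X$,
\[
\Big\|\sup_{\bm x\in\mathcal X}|\bm x^T\bm\omega|\Big\|_u\le C\Big(\E\sup_{\bm x\in\mathcal X}|\bm x^T\bm\omega|+\sup_{\bm x\in\mathcal X}\|\bm x^T\bm\omega\|_u\Big).
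\]
Take for $\mathcal X$ the image under $\mathbf B^T$ of the dual unit ball of $N$. Its elements have length at most $\|\mathbf B\|$, so Lemma \ref{hw} bounds the last term.

The other two lemmas are the core of the paper, and are proved in Sections \ref{secstein} and \ref{sectail}. We call $Y=\bm\zeta^T\mathbf B\bm\zeta-\tr\mathbf B$ a \emph{regular form} if $\mathbf B$ is symmetric, $\|\mathbf B\|=O(\theta)$ and $\|\mathbf B\|_F^2=O(q)$. A regular form is \emph{standard} if $\E Y^2=q$. For a constant $\Lambda\ge1$, a \emph{$\Lambda$-weight} is a function $w:\mathbb R\to(0,\infty)$ such that
\[
|\log w(x)-\log w(y)|\le\Lambda\min(|x-y|,q)\quad\text{for all }x,y.
\]

\begin{lemma}\label{stein}
Let $Y$ be a standard form and fix $\Lambda$. In each case below there is a sequence $\delta=\delta_n$ such that
\begin{equation}\label{S}
\big|\E[Yf(Y)-(q+aY)f'(Y)]\big|\le\delta q\,\E w(Y)
\end{equation}
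for every $\Lambda$-weight $w$ and every $f\in C^3(\mathbb R)$ with $|f^{(j)}|\le w$, $0\le j\le3$.
\begin{itemize}
\item[(a)] In general, with $a=0$ and $\delta=O(\theta h)$.
\item[(b)] If the $\zeta_k$ are symmetric and $q\theta\to0$, with $a=0$ and $\delta=o(1/q)$.
\item[(c)] If the $\zeta_k$ are symmetric, $\alpha=2$ and $q\theta^2\to0$, with $a=\E Y^3/(2q)$ and $\delta=o(1/q)$. In this case $a=O(\theta)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{tail}
Let $Y$ be a standard form, and let $u=u_n>0$ satisfy $u\asymp q$. Then, for fixed $x\in\mathbb R$,
\begin{equation}\label{ratio}
\log\PP(Y>u)=-\frac{u^2}{2q}+o(q),\qquad \frac{\PP(Y>u+x)}{\PP(Y>u)}=e^{-xu/q}+o(1).
\end{equation}
In cases (b) and (c) of Lemma \ref{stein}, with the corresponding $a$,
\begin{equation}\label{exact}
\PP(Y>u)\sim\frac{\sqrt q}{\sqrt{2\pi}\,u}\exp\Big(-\frac{u^2}{2q}+\frac{au^3}{3q^2}\Big).
\end{equation}
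\end{lemma}

\subsection{Proof of Theorem \ref{th1}}

Step 1: the covariance structure. Put
\[
Y_{ij}=\frac{\sqrt q}{\sigma_n}(D_{ij}-2\tr\mathbf R),\qquad U_i=\frac{\sqrt q}{\sigma_n}(\bm\epsilon_i^T\mathbf A\bm\epsilon_i-\tr\mathbf A).
\]
Then $Y_{ij}=U_i+U_j-2\sqrt q\,\bm\epsilon_i^T\mathbf A\bm\epsilon_j/\sigma_n$. The variables $U_i$ and the bilinear terms, for $i<j$, are pairwise uncorrelated. The matrices $\mathbf A$ and $\mathbf R$ have the same nonzero eigenvalues, and the fourth moments are bounded by (C1). Hence
\[
4\|\mathbf A\|_F^2\le\sigma_n^2=2\Var(\bm\epsilon_1^T\mathbf A\bm\epsilon_1)+4\|\mathbf A\|_F^2\le C\|\mathbf A\|_F^2 .
\]
With $\rho=\Var(U_1)/q$, we get
\[
\E Y_{12}^2=q,\qquad \E(Y_{12}U_1)=\E(Y_{12}Y_{13})=\rho q,\qquad 0\le\rho\le\tfrac12-4\eta,
\]
for a constant $\eta>0$. Every linear combination of $Y_{12},Y_{13},U_1$ with bounded coefficients is a regular form in $(\bm\epsilon_1,\bm\epsilon_2,\bm\epsilon_3)$. If its variance is of order $q$, then Lemma \ref{tail} applies to it after rescaling.

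Step 2: the intensity. Let $u_n=\sqrt q\,(t_n-2\tr\mathbf R)/\sigma_n$. The first part of (\ref{ratio}) gives $u_n\sim2q$. By the definition of $t_n$, for all $x>0$,
\[
\binom n2\PP(Y_{12}>u_n)\le1<\binom n2\PP(Y_{12}>u_n-x).
\]
The ratio of the two probabilities tends to $e^{-2x}$, and $x$ is arbitrary. So the left side tends to $1$, and another use of (\ref{ratio}) gives
\begin{equation}\label{intens}
\binom n2\PP\big(2(Y_{12}-u_n)>x\big)\to e^{-x},\qquad x\in\mathbb R.
\end{equation}

Step 3: truncation. Let $u\sim2q$ and $F_i=\{U_i\le(\rho+\eta)u\}$. The variable $(1-\eta\rho)Y_{12}+\eta U_1$ has variance $q(1+\eta^2\rho(1-\rho))\le q(1+\eta^2)$. It exceeds $(1+\eta^2)u$ on $\{Y_{12}>u\}\cap F_1^c$. By (\ref{ratio}),
\begin{equation}\label{loss}
\PP(Y_{12}>u,\,F_1^c)\le n^{-2-2\eta^2+o(1)}.
\end{equation}
The variable $Y_{12}+Y_{13}-U_1$ has variance $(2-\rho)q$. It exceeds $(2-\rho-\eta)u$ on $\{Y_{12}>u,Y_{13}>u\}\cap F_1$. Since $2(2-\rho-\eta)^2/(2-\rho)\ge2(2-\rho-2\eta)\ge3+4\eta$,
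\begin{equation}\label{cherry}
\PP(Y_{12}>u,\,Y_{13}>u,\,F_1)\le n^{-3-4\eta+o(1)}.
\end{equation}

Step 4: Poisson approximation. Fix $x\in\mathbb R$ and a finite union of intervals $J\subset(x,\infty]$. Take $u=u_n+x/2$, and let $I_{ij}$ be the indicator of $\{2(Y_{ij}-u_n)\in J\}\cap F_i\cap F_j$. By (\ref{loss}), the sum $\sum_{i<j}I_{ij}$ differs from the number of points in $J$ by $o(1)$ in $L^1$. By (\ref{intens}), both have mean tending to $\int_Je^{-y}dy$.

Apply Lemma \ref{agg}, where the neighbors of a pair are the pairs that meet it. The first sum is $O(n^3\cdot n^{-4})$, and the second is $o(1)$ by (\ref{cherry}). So the number of points in $J$ is asymptotically Poisson with mean $\int_Je^{-y}dy$. The choice $J=(x,\infty]$ gives the Gumbel limit. Convergence of the means and of the void probabilities gives convergence of the point process, by Kallenberg's criterion \citep[Proposition 3.22]{Res}.

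Finally, by (\ref{loss}) and (\ref{cherry}), the probability that two pairs with points above $x$ share an index tends to zero. Letting $x\to-\infty$ proves the last assertion. \hfill$\square$

\subsection{Proof of Theorem \ref{th2}}

The variable $Y_{12}$ is a standard form in $\bm\zeta=(\bm\epsilon_1-\bm\epsilon_2)/\sqrt2$, which has symmetric components. In part (i) we have $q\theta\to0$, and we put $a=0$. In part (ii) we have $q\theta^2\to0$, and we put $a=\E Y_{12}^3/(2q)=\beta_n\sqrt q/2$. In both cases $a^2q\to0$. For fixed $x$, let
\[
u=2q+\frac{x-\log q}4+\frac43aq .
\]
The normalized statistic is at most $x$ exactly when $\max_{i<j}Y_{ij}\le u$. We have
\[
\frac{u^2}{2q}=2q+\frac{x-\log q}2+\frac83aq+o(1),\qquad \frac{au^3}{3q^2}=\frac83aq+o(1).
\]
By (\ref{exact}), $\binom n2\PP(Y_{12}>u)\to\lambda:=e^{-x/2}/(4\sqrt{2\pi})$. Comparison with (\ref{intens}) shows that $2(u-u_n)\to-\log\lambda$. Theorem \ref{th1} now gives $\PP(\max_{i<j}Y_{ij}\le u)\to e^{-\lambda}$, as required. The statistics in (ii) and (\ref{classical}) differ by the number $\frac83\beta_nq^{3/2}$, which proves the equivalence. \hfill$\square$

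\subsection{Proof of Theorem \ref{th3}}

Case 1: $\alpha=2$. Let the components be uniform on $\{-1,1\}$, and let $n=\lceil e^{cp}\rceil$. The variables $D_{ij}/4$ are pairwise independent and binomial with parameters $p$ and $1/2$. Put $\lambda(k)=\binom n2\PP(D_{12}/4\ge k)$, and let $k_0$ be the largest integer with $\lambda(k_0)\ge1$.

By Cram\'er's large deviation theorem, there is $b>0$ such that $k_0\ge(1/2+2b)p$ for large $p$. Consecutive binomial probabilities have ratio $(p-k)/(k+1)$. Hence $\lambda(k+1)\le\vartheta\lambda(k)$ for $k\ge(1/2+b)p$, where $\vartheta=(1-2b)/(1+2b)<1$. For fixed $j$ and large $p$, the inequalities of Markov and Chebyshev give
\[
\PP(M_n^2/4>k_0+j)\le\lambda(k_0+j+1)\le\vartheta^j,\qquad
\PP(M_n^2/4<k_0-j)\le\frac1{\lambda(k_0-j)}\le\vartheta^j .
\]
So the integer-valued sequence $M_n^2/4-k_0$ is tight, and the largest atom of $M_n^2$ stays bounded away from zero. No affine normalization can have a continuous limit.

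Case 2: $\alpha<2$. Let $K_0$ be a large constant, $x_{j+1}=e^{x_j}$ for $j\ge1$, and $\pi_j=\exp\{-(x_j/K_0)^\alpha\}$. Choose $x_1>1$ so large that $\sum_{j\ge1}\pi_jx_j^4\le1/2$. Let $\epsilon$ be symmetric with $\PP(|\epsilon|=x_j)=\pi_j$. Put the remaining mass at $\pm x_0$, where $x_0\le1$ is chosen to make the variance $1$. Then $\E\epsilon^4\le2$, and (C1) holds for some $K$. Take
\[
p=\big\lceil(c^{-1}\log(1/\pi_j))^{4/\alpha-1}\big\rceil,\qquad n=\lceil1/(p\pi_j)\rceil,\qquad j\to\infty .
\]
Then $q\sim cp^{\alpha/(4-\alpha)}$ and $\sqrt{pq}\sim c^{1/2-2/\alpha}x_j^2/K_0^2$. We choose $K_0$ so that $9\sqrt{pq}\le x_j^2/5$ for large $j$.

The number $N_j$ of entries $\epsilon_{ik}$ of modulus $x_j$ converges in law to a Poisson variable with mean $1$. With probability tending to one, these entries lie in distinct rows and columns, and no entry has larger modulus.

Replace all entries of modulus at least $x_j$ by zero. Each squared distance becomes a sum of $p$ i.i.d.\ terms with mean $2+o(1/p)$ and variance at most $10$. These terms are bounded by $4x_{j-1}^2=O(\log^2q)$, which is $o(\sqrt{p/q})$ because $\alpha<2$. By Bernstein's inequality, each sum is within $9\sqrt{pq}$ of $2p$ with probability $1-O(n^{-3})$. Restoring one large entry adds $(1+o(1))x_j^2$ to every squared distance involving its row. Therefore
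\[
\PP\left(\Big|\frac{M_n^2-2p}{x_j^2}-\min(N_j,2)\Big|\le\frac14\right)\to1 .
\]
Thus $(M_n^2-2p)/x_j^2$ is tight, and all its subsequential limits are nondegenerate and have bounded support. The convergence of types theorem excludes a Gumbel limit. \hfill$\square$

\subsection{Proof of Lemma \ref{stein}}\label{secstein}

Let $\tilde Y$ be a second regular form in the same $\bm\zeta$, with matrix $\tilde{\mathbf B}$. We shall show that, for all $f\in C^2(\mathbb R)$ with $|f|,|f'|,|f''|\le w$,
\begin{equation}\label{bil}
\E[\tilde Yf(Y)]-\E(\tilde YY)\,\E f'(Y)=O(q\theta h)\,\E w(Y).
\end{equation}
Part (a) is the case $\tilde Y=Y$. Since $\sup w\le e^{\Lambda q}\E w(Y)$, H\"older's inequality gives, for any random variable $V\ge0$,
\begin{equation}\label{holder}
\E[w(Y)V]\le\big(\E[w(Y)V^q]\big)^{1/q}\big(\E w(Y)\big)^{1-1/q}\le e^\Lambda\|V\|_q\,\E w(Y).
\end{equation}

Let $b_k$ be the diagonal entries of $\mathbf B$, let $\mathbf B_0$ be its off-diagonal part, and put $\bm m=\mathbf B_0\bm\zeta$. Note that $\|\mathbf B_0\|\le2\|\mathbf B\|$. Define $\tilde b_k,\tilde{\mathbf B}_0,\tilde{\bm m}$ in the same way, and set
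\[
g_k=\tilde b_k(\zeta_k^2-1)+\tilde m_k\zeta_k,\qquad \Delta_k=b_k\zeta_k^2+2m_k\zeta_k,\qquad Y^{(k)}=Y-\Delta_k .
\]
Then $\tilde Y=\sum_kg_k$, and $m_k,\tilde m_k,Y^{(k)}$ do not involve $\zeta_k$. Let $\E_k$ denote integration over $\zeta_k$ alone. We have $\E_kg_k=0$ and
\[
\gamma_k:=\E_k(g_k\Delta_k)=b_k\tilde b_k(\E\zeta_k^4-1)+(2\tilde b_km_k+b_k\tilde m_k)\E\zeta_k^3+2m_k\tilde m_k .
\]
With $\Gamma=\sum_k\gamma_k$, it follows that $\E\Gamma=\E(\tilde YY)$ and
\begin{equation}\label{sume}
\E[\tilde Yf(Y)-\Gamma f'(Y)]=\sum_k\E e_k,\qquad e_k=\E_k[g_kf(Y)]-\gamma_k\E_kf'(Y).
\end{equation}

Step 1: one coordinate. Put $d_k=\max(|b_k|,|\tilde b_k|)=O(\theta)$ and $v_k=\max(|m_k|,|\tilde m_k|)$. Let $\tau=c_0\min(1,q^{1-1/\alpha})$, where $c_0\in(0,1)$ is a small constant. Note that $h\tau^2\ge c_0^2$. We claim that
\begin{equation}\label{ek}
|e_k|\le C\,\E_kw(Y)\times\begin{cases}d_k^3+v_k^3&\text{if }v_k\le\tau,\\ hv_k^2&\text{if }v_k>\tau.\end{cases}
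\end{equation}
Let $\phi_k=|\zeta_k/K|^\alpha$, so that $\E e^{\phi_k}\le2$, and let $L_k=\Lambda\min(|\Delta_k|,q)$. For $y$ between $Y^{(k)}$ and $Y$ we have $e^{-L_k}\le w(y)/w(Y^{(k)})\le e^{L_k}$. We also use, for $t\ge0$,
\begin{equation}\label{min}
\min(tx^2,q)\le(th)^{\alpha/2}|x|^\alpha,\qquad \min(\tau|x|,q)\le c_0^{\min(\alpha,1)}(1+|x|^\alpha).
\end{equation}
These follow from $\min(z,q)\le z^sq^{1-s}$ for $0<s\le1$, and from $|x|\le1+|x|^\alpha$ when $\alpha\ge1$.

Suppose that $v_k\le\tau$. Since $\theta h\to0$ and $c_0$ is small, (\ref{min}) gives $L_k\le1+\phi_k/2$. By Jensen's inequality, $w(Y^{(k)})\le C\E_kw(Y)$. By Taylor's formula,
\begin{align*}
|f(Y)-f(Y^{(k)})-\Delta_kf'(Y^{(k)})|&\le C\Delta_k^2e^{\phi_k/2}w(Y^{(k)}),\\
|f'(Y)-f'(Y^{(k)})|&\le C|\Delta_k|e^{\phi_k/2}w(Y^{(k)}).
\end{align*}
Insert these in $e_k$. The main terms cancel, and $\E(|\zeta_k|^je^{\phi_k/2})\le C$ for each fixed $j$. This proves the first bound in (\ref{ek}).

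Suppose that $v_k>\tau$. Then $z_k:=\min(hv_k^2,q)\ge c_0^2$. Use $2|m_k\zeta_k|\le c_1\zeta_k^2/h+hv_k^2/c_1$ with a small constant $c_1$. By (\ref{min}), $L_k\le\phi_k/2+C_1z_k$ for a constant $C_1$. By Jensen's inequality again, $W=w(Y)/\E_kw(Y)$ satisfies
\[
\E_kW=1,\qquad W\le2\exp(2C_1z_k+\phi_k/2).
\]
On $\{\phi_k\le8C_1z_k\}$ we have $\zeta_k^2\le Cz_k^{2/\alpha}$. On the complement we have $W\le2e^{3\phi_k/4}$. Hence
\[
\E_k(W\zeta_k^2)\le Cz_k^{2/\alpha}+C\le Chz_k\le Ch^2v_k^2 .
\]
By the Cauchy--Schwarz inequality, $\E_k(W|\zeta_k|)\le Chv_k$. As $\theta h\le1$ and $hv_k^2\ge c_0^2$,
\[
\E_k(W|g_k|)\le C\theta(1+h^2v_k^2)+Chv_k^2\le Chv_k^2,\qquad |\gamma_k|\le C(d_k^2+v_k^2)\le Chv_k^2 .
\]
This proves the second bound in (\ref{ek}).

Step 2: the size of the $v_k$. Consider the norm
\[
N(\bm x)=\min_{\bm y}\Big\{|\bm y|+\frac{\theta q^{1/\alpha}}{(\theta^2q)^{1/4}}|\bm x-\bm y|_4\Big\}.
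\]
The rows of $\mathbf B_0$ have length $O(\theta)$, and their squared lengths sum to $O(q)$. So $\E|\mathbf B_0\bm\omega|_4^4\le C\theta^2q$, and Lemma \ref{ls} gives $\|N(\bm m)\|_{8q}\le C\theta q^{1/\alpha}$. Since $\theta^2q^{2/\alpha}=q\theta^2h\le q$, the same lemma for the Euclidean norm gives $\||\bm m|\|_{8q}\le C\sqrt q$. Thus there is a random variable $S\ge1$ with $\|S\|_{8q}\le C$ such that
\[
\bm m=\bm y+\bm y',\qquad |\bm y|\le S\theta q^{1/\alpha},\qquad |\bm y'|_4\le S(\theta^2q)^{1/4},\qquad |\bm m|\le S\sqrt q .
\]
For each $k$, either $|m_k|\le2|y_k|$ or $|m_k|\le2|y_k'|$. Therefore
\[
\sum_k\min(|m_k|^3,m_k^2)\le4|\bm y|^2+4|\bm m||\bm y'|_4^2,\qquad
\sum_k\min\Big(\frac{m_k^4}{\tau^2},m_k^2\Big)\le4|\bm y|^2+\frac{16|\bm y'|_4^4}{\tau^2}.
\]
The same argument applies to $\tilde{\bm m}$. Enlarging $S$ and using $\tau^{-2}\le Ch$, we obtain
\begin{equation}\label{vk}
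\sum_k\min(v_k^3,v_k^2)\le CS^3q\theta,\qquad \sum_k\min\Big(\frac{v_k^4}{\tau^2},v_k^2\Big)\le CS^4q\theta^2h .
\end{equation}
Moreover, $\max_kv_k>\tau$ implies $S\ge\varkappa$, where $\varkappa=\tau/\big(\theta q^{1/\alpha}+(\theta^2q)^{1/4}\big)$.

Step 3: parts (a) and (b). We have $\sum_kd_k^3\le Cq\theta$, and $d_k,v_k$ do not involve $\zeta_k$. By (\ref{sume}), (\ref{ek}) and (\ref{vk}), the modulus of the left side of (\ref{bil}) is at most
\begin{equation}\label{total}
C\,\E\Big[w(Y)\Big(|\Gamma-\E\Gamma|+q\theta S^3+q\theta^2h^2S^4\mathbf 1\{S\ge\varkappa\}\Big)\Big].
\end{equation}
The variable $\Gamma-\E\Gamma$ is the sum of a centered quadratic form and a linear form. The matrix of the first is $\mathbf B_0\tilde{\mathbf B}_0+\tilde{\mathbf B}_0\mathbf B_0$, with spectral norm $O(\theta^2)$ and Frobenius norm $O(\theta\sqrt q)$. By Lemma \ref{hw}, its $L^q$ norm is $O(q\theta+q\theta^2h)=O(q\theta)$. The coefficient vector of the second has length $O(\theta\sqrt q)$, so its $L^q$ norm is $O(\theta q^{1/2+1/\alpha})=O(q\theta h)$. Now (\ref{holder}) proves (\ref{bil}), and hence (a).

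In case (b), take $\tilde Y=Y$. The linear form vanishes by symmetry. So the first two terms of (\ref{total}) contribute $O(q\theta)\E w(Y)=o(1)\E w(Y)$. Also $\varkappa\to\infty$, because
\[
\frac{\theta q^{1/\alpha}}\tau\le C\theta\max(q,h)\to0,\qquad \frac{\theta^2q}{\tau^4}\le\frac{C\theta^2\max(q,h)^2}q\to0 .
\]
The third term therefore contributes at most $Cqe^{\Lambda q}\varkappa^{4-8q}\,\E S^{8q}\,\E w(Y)=o(1)\E w(Y)$. This proves (b).

Step 4: part (c). Now $h=1$ and $\tau=c_0$. Take $\tilde Y=Y$. By symmetry,
\[
\gamma_k^*:=\tfrac12\E_k(g_k\Delta_k^2)-b_k\gamma_k=\tfrac12(\E\zeta_k^6-3\E\zeta_k^4+2)\,b_k^3+4(\E\zeta_k^4-1)\,b_km_k^2 .
\]
If $|m_k|\le\tau$, carry both Taylor expansions of Step 1 one order further. Since $\E_k\Delta_k=b_k$, this gives
\[
|e_k-\gamma_k^*\E_kf''(Y)|\le C(b_k^4+m_k^4)\,\E_kw(Y).
\]
If $|m_k|>\tau$, the left side is at most $Cm_k^2\E_kw(Y)$ by (\ref{ek}). Put $\Gamma^*=\sum_k\gamma_k^*$. From (\ref{vk}) and (\ref{holder}),
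\[
\E[Yf(Y)]=\E[\Gamma f'(Y)]+\E[\Gamma^*f''(Y)]+O(q\theta^2)\E w(Y).
\]
The centered quadratic form $\Gamma^*-\E\Gamma^*$ has a matrix with spectral norm $O(\theta^3)$ and Frobenius norm $O(\theta^2\sqrt q)$. Its $L^q$ norm is thus $O(q\theta^2)$. Further, $(\Gamma-q)/\theta$ is a regular form, so (\ref{bil}) applies to it with $f'$ in place of $f$. We obtain
\begin{equation}\label{second}
\E[Yf(Y)]=q\E f'(Y)+\kappa\E f''(Y)+O(q\theta^2)\E w(Y),\qquad \kappa=\E(\Gamma Y)+\E\Gamma^* .
\end{equation}
Here $|\kappa|\le\|\Gamma-q\|_2\sqrt q+|\E\Gamma^*|=O(q\theta)$. Summing the exact identity $\E_k(g_kY^2)=2\gamma_k\E_kY+2\gamma_k^*$ and taking expectations gives $\E Y^3=2\kappa$. So $\kappa=aq$ and $a=O(\theta)$. Finally, (\ref{bil}) with $\tilde Y=Y$ and $f'$ in place of $f$ gives
\[
aq\,\E f''(Y)=a\E[Yf'(Y)]+O(q\theta^2)\E w(Y).
\]
Together with (\ref{second}), this proves (\ref{S}) with $\delta=O(\theta^2)=o(1/q)$. \hfill$\square$

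\subsection{Proof of Lemma \ref{tail}}\label{sectail}

We treat the three cases of Lemma \ref{stein} together. In each of them $a\to0$ and $\delta\to0$, and we may assume $\delta\ge e^{-q}$. Fix a constant $M\ge1$. For $|y|\le4Mq$, put
\[
\Psi(y)=\int_0^y\frac{z\,dz}{q+az},\qquad \varphi(y)=\frac{e^{-\Psi(y)}}{\sqrt{2\pi q}} .
\]
Uniformly on this interval, $\Psi(y)=(1+o(1))y^2/(2q)$ and $\Psi'(y)=y/q+o(1)$, while $\Psi''$ and $\Psi'''$ are bounded. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ for $|y|\le2Mq$ and to $0$ for $|y|\ge3Mq$, whose first three derivatives are bounded uniformly in $n$. Define the measure
\[
\nu(dy)=\Big(1+\frac{ay}q\Big)\frac{\chi(y)}{\varphi(y)}\,\PP(Y\in dy).
\]
We shall see that $\nu$ is locally close to a slowly changing multiple of Lebesgue measure.

Step 1: a differential inequality. Let $\psi_0(x)=\exp(-10M\sqrt{1+x^2})$. Let $\psi$ be either $\psi_0$ or a fixed smooth function with compact support, so that $|\psi^{(j)}|\le C\psi_0$ for $j\le3$. For $|t|\le Mq$, put
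\[
H_\psi(t)=\int\psi(y-t)\,\nu(dy),\qquad \ell(t)=\frac{H_{\psi_0}(t)+e^{-q}}{\int\psi_0(x)\,dx}.
\]
We apply (\ref{S}) with
\[
f(y)=\frac{\psi(y-t)\chi(y)}{\varphi(y)},\qquad
w(y)=C\max\Big\{\frac{\psi_0(y-t)}{\varphi(y)}\mathbf 1\{|y|\le3Mq\},\ e^{-q}\Big\}.
\]
For $2Mq\le|y|\le3Mq$ we have $\psi_0(y-t)/\varphi(y)\le\sqrt{2\pi q}\,e^{-10M^2q+5M^2q}\le e^{-q}$. So $w$ is constant for $|y|\ge2Mq$. The function $\log w$ is $14M$-Lipschitz and has oscillation at most $7M^2q$. Hence $w$ is a $14M^2$-weight. Also $\E w(Y)\le C\ell(t)$, and $|f^{(j)}|\le w$ for $j\le3$ if the constant in $w$ is large enough. By the choice of $\Psi$,
\[
(q+ay)f'(y)-yf(y)=\frac{q+ay}{\varphi(y)}\big(\psi'(y-t)\chi(y)+\psi(y-t)\chi'(y)\big).
\]
At $y=Y$, the right side has expectation $-qH_\psi'(t)+O(qe^{-2q})$. Since $\delta\ge e^{-q}$ and $\ell\ge ce^{-q}$, (\ref{S}) yields
\begin{equation}\label{flat}
|H_\psi'(t)|\le C\delta\,\ell(t),\qquad\text{and in particular}\qquad|(\log\ell)'(t)|\le C\delta,\qquad |t|\le Mq .
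\end{equation}

By Chebyshev's inequality, $\nu([-2\sqrt q,2\sqrt q])\ge c\sqrt q$. By Fubini's theorem, $\int_{|t|\le3\sqrt q}\ell(t)\,dt\ge c\sqrt q$. So $\ell\ge c$ at some point, and (\ref{flat}) gives $\ell\ge e^{-o(q)}$ on $[-Mq,Mq]$. The term $e^{-q}$ in the definition of $\ell$ is therefore negligible.

Step 2: the local limit. Take any sequence $t$ with $|t|\le Mq/2$, and let $\nu_n=\nu(t+\cdot)/\ell(t)$. We claim that $\nu_n$ converges vaguely to Lebesgue measure.

By Step 1, $\int\psi_0\,d\nu_n\to\int\psi_0\,dx$, so the sequence is vaguely relatively compact. By (\ref{flat}), $H_\psi(t+x)-H_\psi(t)=o(\ell(t))$ for fixed $x$ and $\psi$. Hence every limit point is translation invariant, and so is a multiple of Lebesgue measure. For fixed $z>0$ and $x\ge z$, we have $\psi_0(x)\le Ce^{-10Mz}\psi_0(x-z)$. Thus
\[
\int_{x\ge z}\psi_0\,d\nu_n\le Ce^{-10Mz}\,\frac{\ell(t+z)}{\ell(t)}=Ce^{-10Mz}(1+o(1)),
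\]
and the same bound holds for $x\le-z$. So the integral of $\psi_0$ passes to the limit, and the multiple is $1$. This proves the claim.

Uniformly for $0\le x\le2$, we have $\varphi(t+x)/\varphi(t)=e^{-xt/q}+o(1)$ and $\ell(t+x)/\ell(t)\to1$. Apply the claim along subsequences on which $t/q$ and $t'-t$ converge. It gives
\begin{equation}\label{local}
\PP(t<Y\le t')=(1+o(1))\int_t^{t'}\ell(y)\varphi(y)\,dy
\end{equation}
uniformly for $|t|,|t'|\le Mq/2$ with $1\le t'-t\le2$. By addition, (\ref{local}) holds uniformly for $|t|,|t'|\le Mq/2$ with $t'-t\ge1$. Taking $t'=-t=\sqrt q$ shows that $\ell\le C$ at some point. With Step 1, we get $\log\ell=o(q)$ uniformly on $[-Mq,Mq]$.

Step 3: the tail. Since $(q/\theta)^{\alpha/2}=q(\theta h)^{-\alpha/2}$, Lemma \ref{hw} gives $\PP(Y>Mq/2)\le2e^{-cM^2q}$ for large $n$, where $c$ does not depend on $M$. Choose $M$ so large that eventually $u\le Mq/4$ and $cM^2\ge u^2/q^2$.

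By (\ref{flat}), the logarithmic derivative of $\ell\varphi$ is $-y/q+o(1)$. Dominated convergence then gives
\[
\int_u^{Mq/2}\ell(y)\varphi(y)\,dy\sim\frac qu\,\ell(u)\varphi(u)=\exp\Big(-\frac{u^2}{2q}+o(q)\Big).
\]
The probability $\PP(Y>Mq/2)$ is of smaller order. So, by (\ref{local}),
\begin{equation}\label{final}
\PP(Y>u)\sim\frac qu\,\ell(u)\varphi(u).
\end{equation}
The same relation holds at $u+x$, with the same function $\ell$. Both parts of (\ref{ratio}) follow.

In cases (b) and (c) we have $\delta q\to0$, so $\ell(t)\sim\ell(0)$ uniformly for $|t|\le Mq$. Let $\Phi$ be the standard normal distribution function. For fixed $z>1$, (\ref{local}) gives
\[
\PP(-z\sqrt q<Y\le z\sqrt q)\sim\ell(0)(2\Phi(z)-1).
\]
The left side lies in $[1-z^{-2},1]$. Letting $z\to\infty$ shows that $\ell(0)\to1$. Finally, $\Psi(u)=u^2/(2q)-au^3/(3q^2)+O(a^2q)$ and $a^2q\to0$. Hence (\ref{final}) becomes (\ref{exact}). \hfill$\square$

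\end{document}
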